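# Representation Costs of Linear Neural Networks: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Karzand and Srebro determined which linear neural networks turn $l_2$ regularization of the weights into $l_p$ regularization of the predictor: $2/p$ must be an integer, and every set of two or more inputs must first meet in layer $2/p$. We derive this theorem in full from one inequality and three test vectors, without modifying the architecture. We also obtain their Schatten quasi-norm formula for fully connected networks in a few lines, from Gram–Schmidt and AM-GM. Finally, the first argument yields their theorem on $l_{p,q}$ group quasi-norms and shows that the exponents they left open cannot occur.

## 1 Introduction

A penalty on the weights of a network is also a penalty on the function it computes, and the architecture decides what this second penalty looks like. If $F(w)$ is the predictor computed by weights $w$, the *representation cost* of a predictor $\beta$ is

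$$R(\beta)=\min\{\|w\|_2^2: F(w)=\beta\}. \tag{1}$$

**Definition 1.1 (Induced complexity measure [3]).** A network *induces* a function $h$ if $R=\psi\circ h$ for some strictly increasing $\psi$.

The result that Dai, Karzand and Srebro call their main theorem classifies the linear networks that induce an $l_p$ quasi-norm [3, Theorem 52, together with its forms in Theorems 7 and 35]. Our purpose is to give it a simpler proof. We also reprove their formula for fully connected networks and their theorem on group quasi-norms.

The first part of the paper (Section 3) treats representation costs. Both lower bounds there assign disjoint sets of weights to different coordinates, and apply AM-GM once to each coordinate. The second part (Section 4) deduces the classifications. Table 1 lists the results. No result of [3] is assumed, and the proof of the main theorem consists of the scaling facts in Section 2 and Appendix B.

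| Result | In [3] | Tools used here |
| --- | --- | --- |
| Theorem 1: Schatten quasi-norms | Theorem 1 | SVD, Gram–Schmidt, AM-GM |
| Theorem 3 (main): $l_p$ quasi-norms | Theorems 7, 35, 52 | AM-GM, Cauchy–Schwarz |
| Theorem 4: $l_{p,q}$ quasi-norms | Theorem 8 and an open question | The same inequality, Hölder, one limit |

Table 1: **Results and Tools**

**Further related works:** The only earlier proof of the main theorem that we know is the one in [3]. It restricts to subnetworks, contracts paths, reduces architectures to a normal form, and classifies networks with two inputs. It depends on Lemmas 42, 44–46, 48, 49 and 51, Corollaries 47 and 50, and a case of Theorem 1 of that paper.

Our Lemma 2 is a version of their Lemma 49 for arbitrary supports. The rescaling, the weights attaining the bound, and the idea of comparing test vectors are also in [3]. We change the place where the network is cut: just after the first mixing layer instead of just before it. Equality then says that certain vectors are parallel, which exhibits the required node at once. Allowing arbitrary supports removes all the operations on architectures.

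Single-output diagonal and fully connected networks were analyzed in [5]. Variational formulas for Schatten quasi-norms predate [3]; see [10, 11], and [4] for a related formula. Existing proofs of Theorem 1 follow two routes. One uses Hölder-type inequalities for Schatten quasi-norms [10, 11, 6], which carry the difficulty. The other takes a minimizer and shows that it is *balanced* in the sense of [1], that is, $W_{l+1}^TW_{l+1}=W_lW_l^T$ [3, 9]. Our proof applies directly to an arbitrary factorization, and needs neither an optimality condition nor a singular value inequality. Triangularizing all the factors of a product is a standard device, familiar from the periodic Schur decomposition [2, 8].

The group architectures of Section 4.2 are those of [3]. Parameterizations for the case $p\le q$ are also studied in [7].

## 2 Setup

Outside Section 3.1, a *network* of depth $d$ is a directed graph with layers $N_0=[n],N_1,\dots,N_d=\{O\}$. Edges go from one layer to the next, each edge has its own weight, and every node lies on a path from an input to the output $O$. These are the single-output linear homogeneous feedforward networks without shared weights of [3]. We assume $n\ge2$, since all $l_p$ quasi-norms coincide when $n=1$.

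Let $W_l$ be the matrix of weights from $N_{l-1}$ to $N_l$, with zeros for missing edges. Then

$$F(w)^T=W_d\cdots W_1,\qquad \|w\|_2^2=\sum_{l=1}^d\|W_l\|_F^2 .$$

**Definition 2.1 ([3]).** A node *sees* input $i$ if it is reachable from $i$; in particular, $i$ sees itself. The *mixing depth* $M(S)$ of $S\subseteq[n]$ is the least $l$ such that some node of $N_l$ sees all of $S$.

A network is *essentially diagonal* if every node other than $O$ sees only one input. It is *fully reduced* if there is no $1\le a<d$ such that every node of $N_{a-1}$ sees only one input while some node of $N_a$ sees all inputs.

**Scaling.** The minimum in (1) exists. Indeed, setting all weights to $1$ makes every coordinate of $F(w)$ positive, and rescaling the columns of $W_1$ then produces any $\beta$. So the feasible set is closed and nonempty.

Multiplying all weights by a constant shows that $R(t\beta)=t^{2/d}R(\beta)$ for $t>0$. For $\beta\neq0$, the layers of a minimizer have equal norms. Otherwise, rescaling each layer to the geometric mean of these norms would preserve the product and, by AM-GM, lower the cost. Hence

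$$R(\beta)=d\quad\Longrightarrow\quad \beta=F(w)\ \text{ for some $w$ with }\ \|W_1\|_F=\dots=\|W_d\|_F=1. \tag{2}$$

We call weights with these norms *unit weights*.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. We use $\|AB\|_F\le\|A\|_F\|B\|_F$ freely. For a partition $G_1,\dots,G_k$ of $[n]$, let $\|\beta\|_{p,q}=(\sum_j\|\beta_{G_j}\|_q^p)^{1/p}$, where $\beta_{G}$ is the restriction of $\beta$ to $G$.

## 3 Representation cost analysis

### 3.1 Fully connected networks

Here there are $m$ outputs, the entries of the $W_l$ are unconstrained, and the predictor is the matrix $B=W_d\cdots W_1$.

**Theorem 1.** *Let $B\in\mathbb R^{m\times n}$ have positive singular values $\sigma_1,\dots,\sigma_r$. In a fully connected network of depth $d$ whose layers have width at least $r$,*

$$R(B)=d\sum_{j=1}^r\sigma_j^{2/d}.$$

In suitable orthonormal bases all layers are triangular, so each $\sigma_j$ is a product of $d$ weights of its own. The proof is in Appendix A.

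### 3.2 Sparse networks

The next lemma drives the rest of the paper.

**Lemma 2.** *Let $\beta\ne0$ have support $S$. Let $a\in[d]$, and suppose that no node of $N_0,\dots,N_{a-1}$ sees two elements of $S$. Then*

$$R(\beta)\ge d\,\|\beta\|_{2/a}^{2/d},$$

*with equality if and only if some node of $N_a$ sees all of $S$.*

Up to layer $a$, different inputs in $S$ use different edges, and this gives the inequality. Equality forces their signals in layer $a$ to be parallel, and parallel vectors have the same support. The proof is in Appendix B.1.

## 4 Parameterization design

### 4.1 $l_p$ quasi-norms

**Theorem 3 (Main theorem).** *A network induces the $l_p$ quasi-norm if and only if $M(S)=2/p$ for every $S\subseteq[n]$ with $|S|\ge2$. Consequently:*

1. *Some network induces $l_p$ if and only if $2/p\in\mathbb N$. In that case the diagonal network of depth $2/p$ does.*
2. *A fully reduced network that induces $l_p$ is essentially diagonal of depth $2/p$.*

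The proof, in Appendix B.2, applies Lemma 2 to $te_1$, to $e_i+e_j$, and to $(1,\dots,1)$.

### 4.2 $l_{p,q}$ group quasi-norms

Fix a partition with at least two groups, one of which has at least two elements. For any other partition, $l_{p,q}$ is just $l_p$ or $l_q$.

**Theorem 4.** *Some network induces the $l_{p,q}$ quasi-norm if and only if $2/p,\,2/q\in\mathbb N$ and $2/q\le 2/p+1$.*

Theorem 8 of [3] proves that these conditions suffice and that integrality is necessary. The conclusion of that paper asks about $2/q>2/p+1$. Theorem 4 gives a negative answer for the networks of Section 2. The proof is in Appendix C.

## 5 Conclusion

The classification of networks that induce $l_p$ rests on the equality case of Cauchy–Schwarz in the first layer where two inputs meet. Using the same equality case one layer later completes the list of attainable group quasi-norms. Both arguments need each edge to carry its own weight, so they do not address convolutional networks. We also have not described all the architectures that induce a given $l_{p,q}$ quasi-norm.

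## A Supplementary materials for Section 3.1: fully connected networks

**Theorem 1 (restated).** *If all widths are at least $r=\operatorname{rank}B$, then $R(B)=d\sum_{j}\sigma_j^{2/d}$.*

*Proof.* The cases $d=1$ and $B=0$ are immediate. Otherwise, let $B=U\Sigma V^T$ be a thin SVD, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$.

**Lower bound:** Let $B=W_d\cdots W_1$ be any factorization. Starting from $Q_0=V$, apply Gram–Schmidt successively to write

$$W_lQ_{l-1}=Q_lT_l\qquad(1\le l<d),$$

where $Q_l$ has $r$ orthonormal columns and $T_l$ is $r\times r$ upper triangular. Put $Q_d=U$ and $T_d=U^TW_dQ_{d-1}$. Then

$$T_d\cdots T_1=U^TBV=\Sigma .$$

Since $\Sigma$ is invertible, $T_d=\Sigma(T_{d-1}\cdots T_1)^{-1}$ is upper triangular as well. Therefore $\sigma_j=\prod_lT_l[j,j]$. For every $l$ we have $T_l=Q_l^TW_lQ_{l-1}$, so $\|T_l\|_F\le\|W_l\|_F$. By AM-GM,

$$\sum_{l=1}^d\|W_l\|_F^2\ \ge\ \sum_{j=1}^r\sum_{l=1}^dT_l[j,j]^2\ \ge\ d\sum_{j=1}^r\sigma_j^{2/d}.$$

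**Upper bound:** The factorization $B=(U\Sigma^{1/d})\,\Sigma^{1/d}\cdots\Sigma^{1/d}\,(\Sigma^{1/d}V^T)$ into $d$ factors, padded with zeros, has exactly this cost. $\square$

## B Supplementary materials for Sections 3.2 and 4.1: $l_p$ quasi-norms

### B.1 Proof of Lemma 2

**Lemma 2 (restated).** *If no node before layer $a$ sees two elements of $S=\operatorname{supp}\beta\neq\emptyset$, then $R(\beta)\ge d\|\beta\|_{2/a}^{2/d}$. Equality holds if and only if a node of $N_a$ sees all of $S$.*

*Proof.* Both sides are homogeneous of degree $2/d$, so we may rescale $\beta$.

**Lower bound:** Scale so that $R(\beta)=d$, and take unit weights as in (2). We must show that $\|\beta\|_{2/a}\le1$. Cut the network at layer $a$ by setting

$$x_i=W_a\cdots W_1e_i,\qquad y^T=W_d\cdots W_{a+1},$$

with $y=1$ if $a=d$. Then $\|y\|\le1$, so

$$|\beta_i|=|\langle y,x_i\rangle|\le\|x_i\|. \tag{3}$$

Let $W_l^{(i)}$ be obtained from $W_l$ by keeping the columns of the nodes that see $i$ and zeroing the others. The signal from input $i$ vanishes at nodes that do not see $i$, so $x_i=W_a^{(i)}\cdots W_1^{(i)}e_i$. For $l\le a$, different $i\in S$ keep disjoint sets of columns, by hypothesis. Thus AM-GM gives

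$$\sum_{i\in S}\|x_i\|^{2/a}\ \le\ \sum_{i\in S}\prod_{l=1}^a\|W_l^{(i)}\|_F^{2/a}\ \le\ \frac1a\sum_{l=1}^a\sum_{i\in S}\|W_l^{(i)}\|_F^2\ \le\ 1. \tag{4}$$

Together, (3) and (4) give $\|\beta\|_{2/a}\le1$.

**Equality gives a common node:** If $\|\beta\|_{2/a}=1$, then (3) is an equality between nonzero numbers for every $i\in S$. By the equality case of Cauchy–Schwarz, $y\ne0$ and each such $x_i$ is a nonzero multiple of $y$. Choose $v\in N_a$ with $y[v]\ne0$. Then $x_i[v]\ne0$ for all $i\in S$, so $v$ sees all of $S$.

**A common node gives equality:** Suppose that $v\in N_a$ sees all of $S$, and now scale so that $\|\beta\|_{2/a}=1$. Choose a path to $v$ from each $i\in S$. By hypothesis, these paths meet only at $v$. Put $|\beta_i|^{1/a}$ on each edge of the path from $i$, with the sign of $\beta_i$ on its first edge. Put $1$ along one path from $v$ to $O$, and $0$ elsewhere. These weights compute $\beta$ at cost $a+(d-a)=d$. $\square$

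### B.2 Proof of the main theorem

**Theorem 3 (restated).** *A network induces $l_p$ if and only if $M(S)=2/p$ whenever $|S|\ge2$, and consequences 1 and 2 hold.*

*Proof.* Choose distinct inputs $i,j$ for which $a=M(\{i,j\})$ is smallest. No node before layer $a$ sees two inputs, so Lemma 2 applies with this $a$ to every $\beta\ne0$.

Suppose that $M(S)=2/p$ whenever $|S|\ge2$. Then $a=2/p$, and some node of $N_a$ sees all inputs. Lemma 2 gives $R(\beta)=d\|\beta\|_p^{2/d}$ for all $\beta$.

Conversely, suppose that $R(\beta)=\psi(\|\beta\|_p)$. Apply Lemma 2 three times.

- For $\beta=te_1$ with $t>0$, equality holds in the lemma, so $\psi(t)=dt^{2/d}$.
- For $\beta=e_i+e_j$, equality holds again, so $2^{1/p}=2^{a/2}$. That is, $p=2/a$.
- For $\beta=(1,\dots,1)$, we now know that $R(\beta)=d\|\beta\|_{2/a}^{2/d}$. So some node of $N_a$ sees all inputs.

Hence $a\le M(S)\le M([n])\le a$ whenever $|S|\ge2$. This proves the equivalence.

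Consequence 1 follows because mixing depths are integers, and the diagonal network of depth $d$, which consists of $n$ paths meeting only at $O$, has $M(S)=d$ for $|S|\ge2$.

For consequence 2, we have shown that every node before layer $a=2/p$ sees one input and that some node of $N_a$ sees all inputs. In a fully reduced network this forces $a=d$, so the network is essentially diagonal. $\square$

## C Supplementary materials for Section 4.2: $l_{p,q}$ group quasi-norms

**Theorem 4 (restated).** *Put $a=2/p$ and $b=2/q$. Some network induces $l_{p,q}$ if and only if $a,b\in\mathbb N$ and $b\le a+1$.*

### C.1 Necessity

*Proof.* Suppose that a network of depth $d$ induces $l_{p,q}$.

**Integrality:** Lemma 2 applied to $te_1$ determines $\psi$ as before, so $R(\beta)=d\|\beta\|_{p,q}^{2/d}$. Applied to $e_i+e_j$ at layer $M(\{i,j\})$, it gives $\|e_i+e_j\|_{p,q}=2^{M(\{i,j\})/2}$. Thus pairs from different groups have mixing depth $a$, and pairs within a group have mixing depth $b$. In particular, $a,b\in[d]$.

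**The bound $b\le a+1$:** We may assume $b>a$. Then $a<d$, and no node before layer $a$ sees two inputs. Label the inputs so that $1$ and $2$ share a group and $3$ lies in another. For small $\epsilon>0$, let

$$\beta=\epsilon e_1+\epsilon e_2+\gamma e_3,\qquad \gamma=(1-2^{p/q}\epsilon^p)^{1/p}.$$

Then $\|\beta\|_{p,q}=1$, so by (2) some unit weights compute $\beta$. Define $x_i$ and $y$ as in Appendix B.1. By (3) and (4), $\gamma\le\|x_3\|\le1$ and

$$\|x_1\|^p+\|x_2\|^p\le1-\gamma^p=2^{p/q}\epsilon^p.$$

Also $\|y\|\ge\gamma$, because $\langle y,x_3\rangle=\gamma$.

The weights and the vectors $x_1/\epsilon,\,x_2/\epsilon$ are bounded, so they converge along a sequence $\epsilon\to0$. From now on, $W_l$ and $y$ denote the limits, and $\xi_i=\lim x_i/\epsilon$ for $i=1,2$. Then $\|y\|=1$, $\langle y,\xi_i\rangle=1$, and $\xi_i$ is supported on nodes that see $i$. So for $i=1,2$ there is a node $u_i\in N_a$ that sees $i$ and has $y[u_i]\ne0$.

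Let $z^T=W_d\cdots W_{a+2}$, with $z=1$ if $a+1=d$, and let $c_u$ denote the columns of $W_{a+1}$. Since $y[u]=\langle z,c_u\rangle$ and $\|z\|\le1$,

$$1=\|y\|^2=\sum_u\langle z,c_u\rangle^2\le\sum_u\|c_u\|^2=1 .$$

Equality in Cauchy–Schwarz makes $c_{u_1}$ and $c_{u_2}$ nonzero multiples of $z\neq0$. Any $v\in N_{a+1}$ with $z[v]\ne0$ is therefore joined to both $u_1$ and $u_2$. Hence $b=M(\{1,2\})\le a+1$. $\square$

### C.2 Sufficiency

*Proof.* We use the two group architectures of [3].

**Case $b\le a$:** Take depth $a$. For each group, let disjoint paths from its inputs merge at one node of layer $b$, and continue along a single path to $O$. Different groups share only $O$, so their costs add. Lemma 2 gives

$$R(\beta)=\sum_j a\|\beta_{G_j}\|_q^{2/a}=a\|\beta\|_{p,q}^p .$$

**Case $b=a+1$:** Take depth $d=a+1$, and run disjoint paths from the inputs to layer $a-1$. Layer $a$ has a node for each set $\tau$ containing exactly one input from every group. This node receives an edge from the end of path $i$ for each $i\in\tau$, and sends an edge to $O$. We show that $R(\beta)=d\|\beta\|_{p,q}^{2/d}$.

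For the lower bound, let $R(\beta)=d$, take unit weights, and define $x_i,y$ as in Appendix B.1. Put $\mu_i=\sum_{\tau\ni i}y[\tau]^2$. Then $\sum_{i\in G_j}\mu_i=\|y\|^2=1$ for every $j$. Since $x_i$ is supported on the nodes $\tau\ni i$, we have $|\beta_i|\le\|x_i\|\sqrt{\mu_i}$. Hölder's inequality with $1/q=1/p+1/2$ gives

$$\|\beta_{G_j}\|_q^p\le\sum_{i\in G_j\cap\operatorname{supp}\beta}\|x_i\|^p.$$

Summing over $j$ and using (4) yields $\|\beta\|_{p,q}\le1$.

For the upper bound, let $\|\beta\|_{p,q}=1$. For $i\in G_j$, put $g_i=\|\beta_{G_j}\|_q$ and $\mu_i=|\beta_i|^q/g_i^q$, taking $\mu_i=1/|G_j|$ if $g_i=0$. Assign the weights

- $(g_i^p\mu_i)^{1/2}$ to each of the $a-1$ edges of path $i$;
- $y[\tau]=\prod_{i\in\tau}\sqrt{\mu_i}$ to the edge from $\tau$ to $O$;
- $\operatorname{sign}(\beta_i)\,g_i^{p/2}\,y[\tau]$ to the edge from path $i$ to $\tau\ni i$.

We have $\sum_\tau y[\tau]^2=1$, $\sum_{\tau\ni i}y[\tau]^2=\mu_i$ and $\sum_ig_i^p\mu_i=1$, so every layer has norm $1$. Coordinate $i$ of the predictor is

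$$\operatorname{sign}(\beta_i)\,(g_i^p\mu_i)^{(a-1)/2}\,g_i^{p/2}\mu_i=\operatorname{sign}(\beta_i)\,g_i\,\mu_i^{1/q}=\beta_i .$$

Hence $R(\beta)\le d$, and homogeneity finishes the proof. $\square$
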